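# A Sharp Dimension Limit for Regular Pairwise Criteria in Sufficient Dimension Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

The central mean subspace is often estimated by minimizing a measure of fit computed from projected data. Razawy (2022) does this with cubic B-splines, and states $\sqrt n$-consistency for links with four derivatives when the structural dimension satisfies $d<8$. We ask how far a different smoother or criterion can extend this range. We consider all criteria of the projected data in which the responses interact only in pairs. These include least squares and cross-validation for any linear smoother tuned without the responses.

Our model has a bounded response, a compactly supported link with $s\ge3$ derivatives, and $p\ge 2d\ge4$ bounded covariates with a sufficiently smooth density bounded away from zero. We call a criterion regular if its first two derivatives are bounded, up to a negligible tail, and its expected Hessian is positive definite near the truth. Among regular pairwise criteria, the best worst-case root mean squared error of the minimizer has exact order
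$$n^{-\min\{1/2,\ 4s/(4s+d+2)\}}.$$
This rate is parametric if and only if $d\le 4s-2$, which for $s=4$ means $d\le14$. Without regularity, the same lower bound holds for the distance at which the criterion separates candidates in mean square. An estimator outside this class attains the parametric rate in the same model for every $d$.

# Chapter 1. Introduction

In many regression problems the mean of a response $Y$ depends on the predictors $X\in\mathbb R^p$ only through $d$ linear combinations $\beta_0^TX$. A natural way to find them is to regress $Y$ nonparametrically on $\beta^TX$ for each candidate $\beta$, and keep the candidate that fits best. Every smoothing step then takes place in dimension $d$.

Theorems giving the rate $n^{-1/2}$ for such estimators require $d$ to be small compared with the smoothness of the link function. It is not evident whether this requirement comes from the proof, the smoother, or the approach itself.

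## 1.1 Motivation

Razawy (2022) fits cubic tensor-product B-splines with about $n^{d/(8+d)}$ coefficients. The fit is linear in the responses, which makes cross-validation cheap. Theorem 6.8 of that thesis states $\sqrt n$-consistency and asymptotic normality for $d<8$, when the link has four derivatives.

We show that this linearity also limits the dimension, however smooth the density of $X$ is. The table gives our results for four derivatives, under the model assumptions of Section 2.1. The classes of criteria are defined in Section 2.2.

| Estimator | Order of the worst-case root mean squared error | Parametric rate |
|---|---|---|
| Minimizer of a regular least squares criterion with $n^{d/(8+d)}$ basis functions, in any basis | at least $n^{-8/(8+d)}$ | fails for $d\ge9$ |
| Minimizer of the best regular pairwise criterion | exactly $n^{-\min\{1/2,\,16/(18+d)\}}$ | holds if and only if $d\le14$ |
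| A moment estimator using the unprojected covariates | at most $n^{-1/2}$ | holds for every $d$ |

The intuition is as follows. Moving $\beta$ away from the truth *blurs* the regression function, which is the effect a criterion should detect. It also *transports* the regression function along the conditional mean of the omitted covariates, which the criterion must ignore. Smooth volume-preserving flows can turn coarse oscillations into fine ones. A quadratic criterion that ignores these flows must therefore give full weight to fine oscillations, and this makes it noisy.

## 1.2 Overview

Chapter 2 introduces the model and the criteria, and reviews related work. Chapter 3 proves an inequality for kernels that are nearly invariant under volume-preserving flows. We use it in Chapter 4 to derive the lower bounds, Theorems 4.1 and 4.2. Chapter 5 constructs a criterion with the optimal rate, and an estimator that avoids the limit.

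# Chapter 2. Criteria for the Central Mean Subspace

## 2.1 Notation and Model Assumptions

Fix integers $d\ge2$, $p\ge2d$, $s\ge3$ and $t\ge5p+2s+39$. The lower limit on $t$ is used only in Chapter 5.

Let $B_a$ be the open ball of radius $a$ around zero in $\mathbb R^d$, and let $\mathcal Z$ be the open unit ball in $\mathbb R^{p-d}$. We split $X=(U,Z)$ and use the parametrization $\beta=(I_d,C^T)^T$. Write
$$W(C)=\beta^TX=U+C^TZ,\qquad C\in\mathcal C=\{C:\|C\|\le1\},$$
where $\|\cdot\|$ is the spectral norm. Derivatives in $C$ are taken with respect to $\mathrm{vec}(C)$.

The largest supremum norm of the partial derivatives of $\phi$ of orders $0,\dots,k$ is denoted by $\|\phi\|_{(k)}$. The norm $\|\cdot\|_{L_2}$ and the pairing $\langle\cdot,\cdot\rangle$ refer to Lebesgue measure, and $\|\cdot\|_{P,k}$ is the $L_k$-norm of a random variable. A *test function* on an open set is a smooth function with compact support in that set.

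We observe $n\ge2$ i.i.d. copies of $(X,Y)\sim P$. The model $\mathcal P$ consists of all $P$ satisfying the following assumptions, where $M$ is any sufficiently large constant.

**Assumption 1** *$X$ takes values in $B_6\times\mathcal Z$, where it has a density $f$ with $f\ge1/M$ and $\|f\|_{(t)}\le M$.*

**Assumption 2** *$|Y|\le1$ and $E(Y|X)=g_0(W(C_0))$ for some $C_0$ with $\|C_0\|\le1/2$.*

**Assumption 3** *The link $g_0$ has $s$ continuous derivatives on $\mathbb R^d$ and vanishes outside $B_1$. Moreover $\|g_0\|_{(s)}\le M$ and $\|g_0\|_{L_2}\ge1/M$.*

A nonzero function with compact support is not constant along any direction. Hence the central mean subspace has dimension $d$, and $P$ determines $C_0$. We treat $d$ as known and put
$$r_n=n^{-\min\{1/2,\ 4s/(4s+d+2)\}}.$$
Constants in $\lesssim$ and $O(\cdot)$ never depend on $n$, on $P\in\mathcal P$, or on the distance $\delta$ introduced below.

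## 2.2 Pairwise Criteria

**Definition 2.1** *A **pairwise criterion** is a process*
$$T_n(C)=\sum_{i<j}a_{ij}\big(C,W_1(C),\dots,W_n(C);\,Y_i,Y_j\big),$$
*where the $a_{ij}$ are measurable functions, possibly depending on $n$, and each $T_n(C)$ is integrable under every $P\in\mathcal P$. It is a **residual criterion with $N$ basis functions** if*
$$T_n(C)=\frac1n\sum_{i=1}^n w_i\big(Y_i-(HY)_i\big)^2.$$
*Here $H$ is an orthogonal projection of rank at most $N$, with $N\ge1$, and $w_i\in[0,4]$. Both may depend on $C$ and $W_1(C),\dots,W_n(C)$.*

Every integrable quadratic form in the responses, with coefficients computed from the projected covariates, is pairwise. This covers least squares, leave-one-out and $K$-fold cross-validation for splines, kernels, local polynomials and nearest neighbours. The criteria of Fukumizu, Bach and Jordan (2009) and Sheng and Yin (2016) are also pairwise.

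Unconstrained spline least squares is a residual criterion. So is the hat-matrix formula (3.8) of Razawy (2022), when the leverages are capped at $1/2$.

**Definition 2.2** *A criterion **resolves** the distance $\delta\in(0,1/2]$, with constants $\lambda,\Lambda>0$, if for all $P\in\mathcal P$ and all $C$ with $\|C-C_0\|=\delta$,*
$$E\big(T_n(C)-T_n(C_0)\big)\ge\lambda\delta^2,\tag{2.1}$$
$$\|T_n(C)-T_n(C_0)\|_{P,2}\le\Lambda\delta^2.\tag{2.2}$$

These are mean-square analogues of the curvature and modulus conditions in Theorem 3.4.1 of van der Vaart and Wellner (1996). They concern a single distance and need no continuity in $C$. Since a pairwise criterion can be rescaled, only the ratio $\Lambda/\lambda$ is a restriction on that class.

To pass from the criterion to its minimizer, we use the following conditions.

**Definition 2.3** *A sequence of criteria is **regular** if each $T_n$ is twice continuously differentiable on $\mathcal C$, and there are $\lambda\in(0,1/2]$ and $\Lambda<\infty$ such that, for all large $n$ and all $P\in\mathcal P$:*

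1. *$\Xi_n=\sup_C\big(|\nabla T_n(C)|+\|\nabla^2T_n(C)\|\big)$ satisfies $E[\Xi_n^2\,1(\Xi_n>\Lambda)]\le n^{-2}$;*
2. *$E\nabla^2T_n(C)\succeq\lambda I$ whenever $\|C-C_0\|\le\lambda$.*

## 2.3 Related Literature

Ichimura (1993) establishes $\sqrt n$-consistency of semiparametric least squares with one index. Huang and Chiang (2017) treat general $d$ with kernels whose order grows with $d$. The local linear methods of Xia et al. (2002) and Dalalyan, Juditsky and Spokoiny (2008) have parametric or nearly parametric guarantees for small $d$. All of these results give sufficient conditions.

Andresen and Spokoiny (2014) give counterexamples for profile estimators in terms of the total number of parameters. We know of no earlier lower bound that holds across smoothers and criteria and identifies a critical structural dimension.

Estimating equations, as in Ma and Zhu (2014), use the unprojected covariates and fall outside Definition 2.1. The same is true of the average derivative method of Härdle and Stoker (1989). Yuan, Xu, Kpotufe and Hsu (2023) obtain the parametric rate for every $d$ when the design is known. Section 5.4 adapts these last two ideas and is included for comparison.

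Estimation of quadratic functionals has the exponent $4s/(4s+d)$; see Bickel and Ritov (1988) and Birgé and Massart (1995). Donoho and Nussbaum (1990) optimize over quadratic estimators in that problem. Aronow and Lopatto (2026) show that a rough design slows variance estimation. Our obstruction differs from these, because the designs are smooth and the parameter is estimable at rate $n^{-1/2}$.

The criterion of Chapter 5 estimates an explained variance, in the spirit of Doksum and Samarov (1995). Its variance term $n^{-2}h^{-d-2}$ is familiar from Powell and Stoker (1996). The picture behind Chapter 3 is the transfer of a passive scalar to small scales described by Batchelor (1959).

# Chapter 3. Nearly Invariant Kernels

This chapter is deterministic. We show that a bilinear form that is nearly invariant under volume-preserving affine flows is controlled by its behaviour at small scales.

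## 3.1 Divergence Equations

We call the vector fields $e_i$, $u_je_i$ and $u_ie_i-u_je_j$, for $i\ne j$, *elementary*. They span the affine fields on $\mathbb R^d$ with zero divergence. Parts 1 and 2 of the next lemma are standard; the second is Bogovskiĭ's (1979) construction.

**Lemma 3.1**

1. *On a given ball, each elementary field agrees with a divergence-free test field on any larger concentric ball.*
2. *A test function $F$ on a ball $B$ with $\int F=0$ equals $\operatorname{div}J$ for a test field $J$ on $B$. The map $F\mapsto J$ is linear, and $\|J\|_{(k)}\lesssim\|F\|_{(k)}$ for every $k$.*
3. *If $B=B_{1/4}$ and also $F(0)=0$, then*
$$F(r)=\sum_G Gr\cdot\nabla c_G(r).$$
*The sum is over the linear elementary fields $r\mapsto Gr$. The $c_G$ are test functions on $B_{1/2}$ with $\|c_G\|_{(k)}\lesssim\|F\|_{(k+2)}$.*

*Proof.* The elementary fields are $(\partial_j\psi)e_i-(\partial_i\psi)e_j$ for $\psi=u_j$, $u_j^2/2$ and $u_iu_j$. Multiplying $\psi$ by a cutoff proves part 1.

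For part 2, fix a test function $\chi$ on $B$ with integral one, and define $J$ by
$$\int\varphi J=\int_0^1\!\!\iint\varphi\big((1-a)x+ay\big)(y-x)F(x)\chi(y)\,dx\,dy\,da.$$
Then $-\int\nabla\varphi\cdot J=\iint(\varphi(x)-\varphi(y))F(x)\chi(y)\,dx\,dy=\int\varphi F$. The support of $J$ lies in the convex hull of the supports of $F$ and $\chi$.

For fixed $a$, the contribution to $J$ is a difference of convolutions of mass-preserving dilates. One of the two dilation factors is at least $1/2$. Putting all derivatives on that factor gives the bound.

For part 3, take this $J$. Its affine Taylor polynomial at zero has divergence $F(0)=0$. By part 1 we can subtract a divergence-free test field on $B_{1/4}$, so that $J$ and its first derivatives vanish at zero. Taylor's formula and a cutoff then give
$$J(r)=\sum_{i,j,k}c_{ijk}(r)\,r_jr_ke_i,$$
with test functions $c_{ijk}$ on $B_{1/2}$.

If $j\ne i$ or $k\ne i$, then $r_jr_ke_i$ is a coordinate times a linear elementary field. Otherwise choose $l\ne i$ and write
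$$r_i^2e_i=r_i(r_ie_i-r_le_l)+r_l(r_ie_l).$$
Thus $J=\sum_Gc_G(r)Gr$. Taking the divergence and using $\operatorname{tr}G=0$ completes the proof. □

## 3.2 Passing to Small Scales

For a vector field $m$ and a function $\Gamma(u,v)$, write
$$L_m\Gamma=m(u)\cdot\nabla_u\Gamma+m(v)\cdot\nabla_v\Gamma.$$

**Lemma 3.2** *Let $\kappa$ be smooth on $B_1\times B_1$. Suppose that*
$$|\langle\kappa,L_m(\phi\otimes\psi)\rangle|\le\alpha\|\phi\|_{(s)}\|\psi\|_{(s)}\tag{3.1}$$
*for all elementary $m$ and all test functions $\phi,\psi$ on $B_1$. Let $\Gamma$ be a test function on $B_{1/8}\times B_{1/8}$ with integral zero. Then, for every $q\ge1$,*
$$|\langle\kappa,\Gamma\rangle|\lesssim\alpha q^{2s}+q^{-d/2}\min\big\{\|\kappa\|_{L_2},\ q^{-1}\|\nabla_u\kappa\|_{L_2}\big\}.$$
*The norms are over $B_1\times B_1$. The constant depends only on $d$, $s$ and bounds on finitely many derivatives of $\Gamma$.*

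*Proof.* **Step 1: extending (3.1).** Let $\Gamma'$ be a test function on $B_{3/4}\times B_{3/4}$. Write it as a Fourier integral, and multiply each exponential by a cutoff that equals one on $B_{3/4}$. Then (3.1) gives
$$|\langle\kappa,L_m\Gamma'\rangle|\lesssim\alpha\iint|\widehat{\Gamma'}(x,y)|(1+|x|)^s(1+|y|)^s\,dx\,dy.\tag{3.2}$$

For test functions $\chi$ on $B_{1/8}$ and $c$ on $B_{1/2}$, put
$$[\chi,c](u,v)=\chi(v)c(u-v),\qquad c_\ell(r)=c(\ell r),\quad\ell\ge1.$$
The Fourier transform of $[\chi,c_\ell]$ is $\ell^{-d}\widehat c(x/\ell)\widehat\chi(x+y)$. Since $1+|y|\le(1+|x|)(1+|x+y|)$,
$$|\langle\kappa,L_m[\chi,c_\ell]\rangle|\lesssim\alpha\ell^{2s}.\tag{3.3}$$
From now on fix $\chi$ with $\int\chi=1$, and set $k(c)=\langle\kappa,[\chi,c]\rangle$.

**Step 2: constant fields.** Define $\gamma(r)=\int\Gamma(v+r,v)\,dv$. This is a test function on $B_{1/4}$ with integral zero. For each $r$, apply Lemma 3.1(2) to
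$$v\mapsto\Gamma(v+r,v)-\chi(v)\gamma(r).$$
By linearity, the resulting field is jointly smooth with controlled derivatives. Differentiation in $v_i$ at fixed $r=u-v$ is the operator $L_{e_i}$. Hence (3.2) gives
$$|\langle\kappa,\Gamma\rangle-k(\gamma)|\lesssim\alpha.\tag{3.4}$$

**Step 3: linear fields.** If $m(u)=Gu$ with $\operatorname{tr}G=0$, direct differentiation shows that
$$[\chi,Gr\cdot\nabla c]=L_m[\chi,c]-\sum_iL_{e_i}[(Gv)_i\chi,c].$$
The operator $Gr\cdot\nabla$ commutes with dilations. By Lemma 3.1(3) and (3.3), every test function $F$ on $B_{1/4}$ with $\int F=F(0)=0$ therefore satisfies
$$|k(F_\ell)|\lesssim\alpha\ell^{2s}.\tag{3.5}$$

**Step 4: changing the scale.** Choose a test function $c^\circ$ on $B_{1/4}$ such that $c=\partial_1c^\circ$ has $c(0)=1$. Bound (3.5) applies to $\gamma-\gamma(0)c$ and to $c-c_2$. Take $\ell=2^j\in[q,2q)$ and use
$$c-c_\ell=\sum_{i=0}^{j-1}(c-c_2)_{2^i}.$$
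Together with (3.4), this yields
$$|\langle\kappa,\Gamma\rangle-\gamma(0)k(c_\ell)|\lesssim\alpha q^{2s}.$$

By Cauchy–Schwarz, $|k(c_\ell)|\lesssim\ell^{-d/2}\|\kappa\|_{L_2}$. Moreover $[\chi,c_\ell]=\ell^{-1}\partial_{u_1}[\chi,c^\circ_\ell]$. Integration by parts thus gives $|k(c_\ell)|\lesssim\ell^{-1-d/2}\|\nabla_u\kappa\|_{L_2}$. □

# Chapter 4. Lower Bounds for Pairwise Criteria

In this chapter we compare just two candidates. We perturb the design without changing the distribution of either index, so that the criterion cannot adjust to the perturbation.

## 4.1 A Family of Distributions

Let $z'$ denote the first $d$ coordinates of $z$, and let $\nabla'$ be the gradient in these coordinates. This is where we use $p\ge2d$. Let $0<\delta\le\delta_0$, for a small constant $\delta_0\le1/64$. Define $C_1$ by $C_1^Tz=\delta z'$, so that $\|C_1\|=\delta$, and put
$$V=W(C_1)=U+\delta Z',\qquad D=T_n(C_1)-T_n(0).$$

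**Designs.** Let $\rho$ be the uniform density on $\mathcal Z$, and let $\zeta$ be a probability density that is a test function on $\mathcal Z$. Extend each elementary field from $B_1$ to a divergence-free test field $m$ on $B_2$. For a small constant $a_0>0$, consider the densities
$$f_{\theta,\eta,m}(u,z)=\frac{(1-\theta)\rho(z)+\theta\zeta(z)-\eta\,m(u+\delta z')\cdot\nabla'\zeta(z)}{\operatorname{vol}(B_6)},$$
with $\theta\in\{0,a_0\}$ and $\eta\in\{0,\pm a_0\}$. The choice $\theta=\eta=0$ is the uniform design.

**Links.** Fix a test function $g_*$ on $B_{1/16}$ with $\|g_*\|_{(s)}=1/4$. Let $\mathcal G$ consist of the functions $\pm g_*+\phi$, where $\phi$ is a test function on $B_1$ with $\|\phi\|_{(s)}\le a_0$.

**Responses.** We take $Y\in\{-1,1\}$. For a given design and $g\in\mathcal G$, we write $E_0$ when $E(Y|X)=g(U)$, and $E_1$ when $E(Y|X)=g(V)$. The true parameters are $0$ and $C_1$, respectively.

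Define the commuting averaging operators
$$Sg(u)=\int g(u+\delta z')\rho(z)\,dz,\qquad Rg(u)=\int g(u+\delta z')\zeta(z)\,dz,$$
and let $S_\theta=(1-\theta)S+\theta R$.

**Lemma 4.1** *For sufficiently small $a_0$, these distributions belong to $\mathcal P$ and have $|g|\le1/2$. The variable $U$ is always uniform, and the law of $V$ does not depend on $\eta$. Moreover,*
$$E_1(Y|U)=\big(S_\theta g+\eta\delta R(m\cdot\nabla g)\big)(U).\tag{4.1}$$
*Under the uniform design, $E_0(Y|V)=Sg(V)$.*

*Proof.* For any smooth field $J$, integration by parts gives
$$-\int J(u+\delta z')\cdot\nabla'\zeta(z)\,dz=\delta R(\operatorname{div}J)(u).$$
Taking $J=m$ shows that the densities integrate to one and that $U$ is uniform. Taking $J=gm$ gives (4.1).

The contribution of the $\eta$-term to the density of $V$ at $v$ is proportional to $m(v)\cdot\int\nabla'\zeta=0$. Under the uniform design, $Z$ given $V=v$ has the even density $\rho$ for $v\in B_5$. This gives the last assertion, as both sides vanish for $v\notin B_5$.

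Finally, choose $a_0$ so that the $\|\cdot\|_{(t)}$-distance from each density to the uniform one is at most half the value of the latter. Require also that $\|g\|_{(s)}\le1/2$ and $\|g\|_{L_2}\ge\|g_*\|_{L_2}/2$ on $\mathcal G$. This can be done uniformly in $\delta$, and Assumptions 1–3 follow. □

Let $\sigma$ and $\tau$ be the suprema over this family of $\|D\|_{P,2}$ and of the standard deviation of $D$.

## 4.2 The Kernel of a Criterion

For binary responses, every pairwise criterion has the form
$$T_n(C)=A_\emptyset(C)+\sum_iA_i(C)Y_i+\sum_{i<j}A_{ij}(C)Y_iY_j,$$
with coefficients depending on $W_1(C),\dots,W_n(C)$. These coefficients are integrable, since each sign pattern has conditional probability at least $4^{-n}$.

Let $\kappa_0(u,v)$ be the symmetrization in $(u,v)$ of
$$\operatorname{vol}(B_6)^{-2}\sum_{i<j}E\big(A_{ij}(0)\mid U_i=u,\ U_j=v\big).$$
By Lemma 4.1 this is the same function for all our designs. Define $\kappa_1$ in the same way from $C_1$ and $V$, under the uniform design. Put $Q_a(\phi,\psi)=\langle\kappa_a,\phi\otimes\psi\rangle$ and $Q_a(\phi)=Q_a(\phi,\phi)$.

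Suppose that $E(Y|U)=\mu(U)$, with $\mu$ supported in $B_2$. Conditioning on $U_1,\dots,U_n$ gives
$$ET_n(0)=Q_0(\mu)+\text{a fixed affine functional of }\mu.\tag{4.2}$$
Under the uniform design, the corresponding identity holds for $C_1$, $V$ and $Q_1$.

We need one observation about polynomials. Suppose that a polynomial $F(g)$ of degree at most two is bounded in absolute value by $b$ on $\mathcal G$. Then the symmetric bilinear form $F_2$ of its quadratic part satisfies
$$|F_2(\phi,\psi)|\lesssim b\,\|\phi\|_{(s)}\|\psi\|_{(s)}\tag{4.3}$$
for test functions on $B_1$. This follows by scaling and polarization from
$$2F_2(\phi,\phi)=F(g_*+\phi)+F(g_*-\phi)-2F(g_*).$$

We will apply Lemma 3.2 to the smooth kernel
$$\kappa(v_1,v_2)=\iint\kappa_0(v_1-\delta z_1',\,v_2-\delta z_2')\,\zeta(z_1)\zeta(z_2)\,dz_1dz_2.$$
It satisfies $\langle\kappa,\phi\otimes\psi\rangle=Q_0(R\phi,R\psi)$.

**Lemma 4.2** *The kernel $\kappa$ satisfies (3.1) with $\alpha\lesssim\sigma/\delta$. On $B_1\times B_1$,*
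$$\|\nabla_{v_1}\kappa\|_{L_2}\lesssim n\sigma/\delta.$$
*For a residual criterion with $N$ basis functions, we also have $\|\kappa\|_{L_2}\lesssim\sqrt N$.*

*Proof.* Fix $\theta$ and $m$, and compare $E_1D$ at $\eta=a_0$ and $\eta=-a_0$. The law of $(V,Y)$ is the same in both cases, so $E_1T_n(C_1)$ cancels. The difference is bounded by $2\sigma$. By (4.1) and (4.2), it is a polynomial in $g$ with quadratic part
$$-4a_0\delta\,Q_0\big(S_\theta g,R(m\cdot\nabla g)\big).$$
Apply (4.3) for both values of $\theta$, and use $R=S_0+(S_{a_0}-S_0)/a_0$. We obtain
$$\big|Q_0(R\phi,R(m\cdot\nabla\psi))+Q_0(R(m\cdot\nabla\phi),R\psi)\big|\lesssim\frac\sigma\delta\|\phi\|_{(s)}\|\psi\|_{(s)},$$
which is (3.1).

Next take the uniform design, and write $D_{ij}=A_{ij}(C_1)-A_{ij}(0)$. Given the covariates, the errors $\epsilon_i=Y_i-E(Y_i|X_i)$ are independent with variance at least $3/4$. The products $\epsilon_i\epsilon_j$ are conditionally orthogonal to each other and to all terms of lower degree. Hence $\sum_{i<j}ED_{ij}^2\lesssim\sigma^2$.

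Condition each $D_{ij}$ on $(X_i,X_j)$. Jensen's inequality and Cauchy–Schwarz then give
$$\|\kappa_1(V_1,V_2)-\kappa_0(U_1,U_2)\|_{P,2}\lesssim\sum_{i<j}\|D_{ij}\|_{P,2}\lesssim n\sigma.\tag{4.4}$$
Since $\int\nabla'\zeta=0$,
$$\nabla_{v_1}\kappa(v_1,v_2)=\frac1\delta\iint\big[\kappa_0(v_1-\delta z_1',v_2-\delta z_2')-\kappa_1(v_1,v_2)\big]\nabla'\zeta(z_1)\zeta(z_2)\,dz_1dz_2.$$
The density of $(V,Z)$ is a positive constant on $B_1\times\mathcal Z$. Thus Cauchy–Schwarz and (4.4) prove the gradient bound.

For a residual criterion, let $\Omega=\operatorname{diag}(w_i)$. The matrix $(I-H)\Omega(I-H)-\Omega$ has Frobenius norm at most $12\sqrt N$, so $\sum_{i<j}A_{ij}(0)^2\lesssim N/n^2$. Arguing as in (4.4) gives $\|\kappa_0\|_{L_2}\lesssim\sqrt N$. Averaging does not increase this norm. □

**Lemma 4.3** *If (2.1) holds, then for every $q\ge1$,*
$$\lambda\delta^2\lesssim\sigma\delta q^{2s}+\delta^2q^{-d/2}\min\Big\{\|\kappa\|_{L_2},\ \frac{n\sigma}{\delta q}\Big\}.\tag{4.5}$$

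*Proof.* Use the uniform design and the links $\pm g$, where $g=Rg_*$. They belong to $\mathcal G$ when $\delta_0$ is small. Condition (2.1) gives $E_0D\ge\lambda\delta^2$ and $-E_1D\ge\lambda\delta^2$. Add these inequalities and average over the two signs. The affine terms cancel, leaving
$$2\lambda\delta^2\le Q_1(Sg)-Q_1(g)+Q_0(Sg)-Q_0(g).\tag{4.6}$$

Applying (4.3) to $E_1D$ shows that
$$|Q_1(\phi,\psi)-Q_0(S\phi,S\psi)|\lesssim\sigma\|\phi\|_{(s)}\|\psi\|_{(s)}.$$
Take $\phi=Sg-g$ and $\psi=Sg+g$. As $\rho$ is even and $g_*$ is smooth, $\|\phi\|_{(s)}\lesssim\delta^2$. Therefore
$$Q_1(Sg)-Q_1(g)=Q_0(S^2g)-Q_0(Sg)+O(\sigma\delta^2).$$
Substituting this in (4.6), and using $RS=SR$, gives
$$2\lambda\delta^2\le Q_0(S^2g)-Q_0(g)+O(\sigma\delta^2)=\delta^2\langle\kappa,\Gamma\rangle+O(\sigma\delta^2),$$
where
$$\Gamma=\frac{S^2g_*-g_*}{\delta^2}\otimes(S^2g_*+g_*).$$
This is a test function on $B_{1/8}\times B_{1/8}$ with integral zero. Each of its derivatives is bounded uniformly in $\delta$. Lemmas 3.2 and 4.2 now give (4.5). □

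## 4.3 Limits on the Rate of Convergence

**Theorem 4.1** *Consider the model of Section 2.1, and fix $\lambda,\Lambda>0$. There is a constant $c>0$, independent of $n$, $N$ and the criterion, with the following properties.*

1. *If a pairwise criterion resolves $\delta$ with these constants, then $\delta\ge c\,r_n$.*
2. *If it is also a residual criterion with $N$ basis functions, then $\delta\ge cN^{-2s/d}$.*
3. *If (2.1) holds and only the standard deviation in (2.2) is bounded by $\Lambda\delta^2$, then $\delta\ge c\,(r_n/\sqrt n)^{1/2}$.*

*For $d>4s-2$, even the weaker conditions of part 3 thus rule out $\delta=O(n^{-1/2})$.*

*Proof.* We may assume $\delta\le\delta_0$. In every case $\tau\le\Lambda\delta^2$.

Fix a design and a link from Section 4.1. For $a\in[0,1]$, let $E_a$ refer to binary responses with conditional mean $(1-a)g(U)+ag(V)$. The function $a\mapsto E_aD$ is a polynomial of degree at most two. Its increment over $[0,1]$ is therefore the average of its derivatives at the endpoints.

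Each of these derivatives is the covariance of $D$ with the score for $a$. The score has variance at most $\frac43nE(g(V)-g(U))^2\lesssim n\delta^2$. Using the signs given by (2.1), we find
$$2\lambda\delta^2\le|E_0D|+|E_1D|=E_0D-E_1D\lesssim\sqrt n\,\delta\tau.$$
Consequently,
$$\delta\gtrsim n^{-1/2},\qquad\sigma\lesssim\sqrt n\,\delta\tau.\tag{4.7}$$

Now choose $q=n^{2/(4s+d+2)}$, so that $q^{2s}=nq^{-1-d/2}$. Then (4.5) gives
$$\delta\lesssim\sigma\,n^{4s/(4s+d+2)}.$$
In part 1 we have $\sigma\lesssim\delta^2$, and in part 3 we have $\sigma\lesssim\sqrt n\,\delta^3$ by (4.7). Combined with $\delta\gtrsim n^{-1/2}$, this proves both parts.

For part 2, Lemma 4.2 and (4.5) give, for some $c_1\ge1$ and all $q\ge1$,
$$1\le c_1\big(\delta q^{2s}+\sqrt N\,q^{-d/2}\big).$$
Choose $q$ such that $q^{d/2}=2c_1\sqrt N$. □

**Theorem 4.2** *In the model of Section 2.1, let $\widehat C_n$ be measurable minimizers over $\mathcal C$ of a regular sequence of pairwise criteria. Then, for all large $n$,*
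$$\sup_{P\in\mathcal P}\big(E\|\widehat C_n-C_0\|^2\big)^{1/2}\gtrsim r_n.$$
*For regular residual criteria with $N_n$ basis functions, the bound improves to $\max\{r_n,N_n^{-2s/d}\}$.*

*Proof.* Denote the left side by $e_n$. If $\widehat C_n$ is interior, then $\nabla T_n(\widehat C_n)=0$. Otherwise $\|\widehat C_n-C_0\|\ge1/2$. In both cases $|\nabla T_n(C_0)|\lesssim\Xi_n\|\widehat C_n-C_0\|$. The first regularity condition gives
$$\|\nabla T_n(C_0)\|_{P,2}\lesssim e_n+n^{-1}.$$

For $\|C-C_0\|=\delta\le\lambda$, Taylor's formula yields
$$E\big(T_n(C)-T_n(C_0)\big)\ge\tfrac12\lambda\delta^2-O\big((e_n+n^{-1})\delta\big),$$
$$\|T_n(C)-T_n(C_0)\|_{P,2}\lesssim\delta^2+(e_n+n^{-1})\delta.$$
Hence there is a constant $c_2$ such that $T_n$ resolves, with fixed constants, every $\delta$ satisfying
$$c_2(e_n+n^{-1})\le\delta\le\lambda.\tag{4.8}$$
If this interval is empty, then $e_n\gtrsim1$. Otherwise apply Theorem 4.1 at its left endpoint, and use $n^{-1}=o(r_n)$. □

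# Chapter 5. Asymptotic Results for an Optimal Criterion

We now construct a regular pairwise criterion whose minimizer has error of order $r_n$. The main point is that differentiating in $C$ does not increase the order of its bias.

## 5.1 The Criterion

Write $W_0=W(C_0)$, and define
$$f_C(w)=\int_{\mathcal Z}f(w-C^Tz,z)\,dz,$$
$$F_C(w)=\int_{\mathcal Z}g_0\big(w+(C_0-C)^Tz\big)f(w-C^Tz,z)\,dz.$$
Thus $f_C$ is the density of $W(C)$, and $g_C=F_C/f_C$ is the regression function of $Y$ on $W(C)$.

The density $f_C$ is bounded. On $\mathcal C\times B_5$ it is bounded away from zero and has $t$ bounded derivatives in $(C,w)$. The functions $F_C$ and $g_C$ vanish outside $B_{5/2}$ and have $s$ bounded derivatives in $(C,w)$.

Let $K$ be an even test function on $B_1$ with integral one and vanishing moments of orders $1,\dots,t$. Put $K_h=h^{-d}K(\cdot/h)$ and
$$h=n^{-2/(4s+d+2)},\qquad b=n^{-1/(12(d+4))},\qquad\widehat f_C(w)=\frac1n\sum_iK_b(w-W_i(C)).$$

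Let $\chi$ be a test function on $B_4$ that equals one on $B_3$. Let $\Psi$ be a test function on $\mathbb R$ that equals $1/x$ on an open interval containing all possible values of $f_C$ on $B_4$. Define the weights $\omega_C=\chi/f_C$ and $\widehat\omega_C=\chi\,\Psi(\widehat f_C)$. Our criterion is
$$T_n^*(C)=-\frac1{n(n-1)}\sum_{i\ne j}Y_iY_j\,K_h\big(W_i(C)-W_j(C)\big)\,\widehat\omega_C(W_i(C)).\tag{5.1}$$
It is pairwise and smooth in $C$.

For a general weight $\phi_C(w)$, let $\mathbb U\phi(C)$ denote the average in (5.1), without the minus sign and with $\phi$ in place of $\widehat\omega$. Put
$$\overline{\mathbb U}\phi(C)=\int\phi_CF_C\,(K_h*F_C),\qquad\mathbb V=\mathbb U-\overline{\mathbb U}.$$
For deterministic $\phi$ we have $E\,\mathbb U\phi=\overline{\mathbb U}\phi$. Finally, let
$$\Phi(C)=-Eg_C(W(C))^2,\qquad\epsilon=Y-g_0(W_0),$$
$$\xi=\operatorname{vec}\big[(Z-E(Z|W_0))\nabla g_0(W_0)^T\big].$$

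## 5.2 Identifiability and Bias

**Lemma 5.1** *We have $\|\Phi\|_{(3)}\lesssim1$ and $\Phi(C)-\Phi(C_0)\gtrsim\|C-C_0\|^2$ on $\mathcal C$. Moreover,*
$$\nabla_C\,g_C(W(C))\big|_{C_0}=\xi,\qquad\nabla\Phi(C_0)=0,\qquad\nabla^2\Phi(C_0)=2E\xi\xi^T.$$

*Proof.* The derivative bound follows from $\Phi=-\int F_C^2/f_C$. Next,
$$\Phi(C)-\Phi(C_0)=E\big(g_0(W_0)-g_C(W(C))\big)^2=E\operatorname{var}\big(g_0(W_0)\mid W(C)\big).\tag{5.2}$$
The density of $(W(C),Z)$ is bounded above and below on $B_5\times\mathcal Z$. Hence (5.2) is at least a constant times
$$\iint_{\mathcal Z^2}\big\|g_0\big(\cdot+(C_0-C)^T(z_1-z_2)\big)-g_0\big\|_{L_2}^2\,dz_1dz_2.$$

For $0<|v|\le3$ and $j=\lceil2/|v|\rceil$, the product of $g_0$ and $g_0(\cdot+jv)$ vanishes. The triangle inequality gives
$$\sqrt2\,\|g_0\|_{L_2}\le j\,\|g_0(\cdot+v)-g_0\|_{L_2}.$$
Thus $\|g_0(\cdot+v)-g_0\|_{L_2}\gtrsim|v|$, which proves quadratic growth.

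Differentiating $F_C/f_C$ at $C_0$ and applying the chain rule gives the formula for $\xi$. The remaining identities follow from (5.2). □

**Lemma 5.2** *We have $\|\overline{\mathbb U}\omega+\Phi\|_{(2)}\lesssim h$ and $|\nabla\overline{\mathbb U}\omega(C_0)|\lesssim h^{2s}$.*

*Proof.* Let $\Delta_h\phi=K_h*\phi-\phi$. This operator is self-adjoint, and
$$\overline{\mathbb U}\omega(C)+\Phi(C)=\langle g_C,\Delta_hF_C\rangle.$$
The first bound follows because $F_C(w)$ has three bounded derivatives.

At $C_0$ we have $F_C=f_{C_0}g_0$. Each first partial derivative in $C$ of $F_C$ or $g_C$ there has the form $a_1g_0+\partial_i(a_2g_0)$. After inserting cutoffs, the coefficients have support in $B_2$ and $t-1$ bounded derivatives. It therefore suffices to bound expressions of the forms
$$I_0=\langle a_1g_0,\Delta_h(a_2g_0)\rangle,\qquad I_1=\langle\partial_i(a_1g_0),\Delta_h(a_2g_0)\rangle.$$
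Since $|\widehat K(hx)-1|\lesssim|hx|^{2s}$, Plancherel's identity gives $|I_0|\lesssim h^{2s}$.

For $I_1$, put $\mu(x)=x_i(\widehat K(hx)-1)$. This function is odd, and $|\nabla\mu(x)|\lesssim|hx|^{2s}$. Write $y_\pm=(y_1\pm y_2)/2$. Expanding the Fourier transforms of the two products shows that $I_1$ is a constant multiple of
$$\iint\widehat a_1(y_1)\widehat a_2(y_2)\int\mu(x+y_-)\,\widehat g_0(x-y_+)\,\widehat g_0(-x-y_+)\,dx\,dy_1dy_2.$$
The product of the last two factors is even in $x$. We may therefore replace $\mu(x+y_-)$ by $\mu(x+y_-)-\mu(x)$, whose absolute value is at most a constant times
$$h^{2s}(1+|y_1|+|y_2|)^{2s+1}(1+|x-y_+|)^s(1+|x+y_+|)^s.$$
Apply Cauchy–Schwarz in $x$, using $\int(1+|x|)^{2s}|\widehat g_0|^2\lesssim1$. The remaining integrals are bounded because $t-1\ge2s+d+2$. Thus $|I_1|\lesssim h^{2s}$, and $\nabla\Phi(C_0)=0$ completes the proof. □

## 5.3 Rate of Convergence and Asymptotic Normality

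We use Rosenthal's inequality for U-statistics (Ibragimov and Sharakhmetov (1999); see also Giné, Latała and Zinn (2000)). Let $O_i$ be i.i.d., let $H$ be a bounded symmetric kernel, and let $H^\circ$ be its degenerate Hoeffding component. For $k\ge2$, with a constant depending only on $k$,
$$E\Big|\sum_{i\ne j}H^\circ(O_i,O_j)\Big|^k\lesssim n^k(EH^2)^{k/2}+n^{1+k/2}E\big[E(H^2|O_1)^{k/2}\big]+n^2E|H|^k.\tag{5.3}$$
On the right, $H=H(O_1,O_2)$ replaces $H^\circ$ by Jensen's inequality. We write $\mathbb P_n$ for the empirical measure.

**Lemma 5.3** *For every $k\ge2$,*
$$\big\|\,\|T_n^*-\Phi\|_{(2)}\big\|_{P,k}\lesssim h+n^{-1/3}.\tag{5.4}$$
*Furthermore,*
$$\|\nabla T_n^*(C_0)+2\mathbb P_n\epsilon\xi\|_{P,2}\lesssim h^{2s}+n^{-2/3}+(h+b)n^{-1/2}.\tag{5.5}$$

*Proof.* It suffices to consider $k$ large enough for the Sobolev embeddings below.

**Step 1: deterministic weights.** The linear Hoeffding component of $\mathbb V\phi(C)$ is
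$$(\mathbb P_n-P)\Big[Y\big\{\phi_C\,K_h*F_C+K_h*(\phi_CF_C)\big\}(W(C))\Big].$$
The summands and their first three derivatives in $C$ are $O(\|\phi\|_{(3)})$. This component and those derivatives therefore have $L_k$-norm $O(n^{-1/2}\|\phi\|_{(3)})$.

A derivative of order $j\le3$ of the symmetrized U-statistic kernel is bounded by a constant times
$$\|\phi\|_{(3)}\,h^{-d-j}\,1\big(|W_1(C)-W_2(C)|\le h\big).$$
Given either observation, the event has probability $O(h^d)$. Since $n^2h^d\ge1$, inequality (5.3) bounds the $L_k$-norm of the degenerate component by a constant times
$$\|\phi\|_{(3)}\,n^{-1}h^{-j-d/2}=\|\phi\|_{(3)}\,h^{2s+1-j}.$$
Thus
$$\sup_C\|\nabla^j\mathbb V\phi(C)\|_{P,k}\lesssim\|\phi\|_{(3)}\big(n^{-1/2}+h^{2s+1-j}\big),\qquad j\le3.\tag{5.6}$$

**Step 2: the estimated weight.** Each derivative of $\widehat f_C(w)$ of order at most $d+8$ is an average of i.i.d. terms of size $O(b^{-2d-8})=O(n^{1/6})$. Its centered $L_k$-norm is therefore $O(n^{-1/3})$. On $\mathcal C\times B_4$ we also have
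$$\|E\widehat f_C-f_C\|_{(d+7)}\lesssim b^{t-d-7}\le n^{-2/3},$$
where the norm includes derivatives in both $C$ and $w$. Sobolev embedding shows that $\|\widehat f_C-f_C\|_{(d+7)}$ is $O(n^{-1/3})$ in every $L_k$. Taylor's formula for $\Psi$ then gives
$$\big\|\,\|\widehat\omega-\omega\|_{(d+7)}\big\|_{P,k}\lesssim n^{-1/3},\tag{5.7}$$
$$\big\|\,\|\widehat\omega_C-\omega_C+\chi(\widehat f_C-f_C)/f_C^2\|_{(1)}\big\|_{P,k}\lesssim n^{-2/3}.\tag{5.8}$$

All indices lie in $B_7$. On a cube containing this ball, expand
$$\widehat\omega_C(w)-\omega_C(w)=\sum_{\nu\in\mathbb Z^d}c_\nu(C)e^{i\nu\cdot w/3}.$$
The coefficients satisfy $\|c_\nu\|_{(3)}\lesssim(1+|\nu|)^{-d-4}\|\widehat\omega-\omega\|_{(d+7)}$. Apply (5.6) to each exponential, and use the product rule, Hölder's inequality and (5.7). No independence is needed here. Since $\sum_\nu(1+|\nu|)^{-d-1}<\infty$,
$$\sup_C\|\nabla^j\mathbb V(\widehat\omega-\omega)(C)\|_{P,k}\lesssim n^{-1/3}\big(n^{-1/2}+h^{2s+1-j}\big),\qquad j\le3.\tag{5.9}$$

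**Step 3: collecting terms.** We have
$$-T_n^*=\overline{\mathbb U}\omega+\mathbb V\omega+\overline{\mathbb U}(\widehat\omega-\omega)+\mathbb V(\widehat\omega-\omega).$$
Use Lemma 5.2 for the first term and (5.7) for the third. For the other two, use (5.6), (5.9) and Sobolev embedding on $\mathcal C$. This proves (5.4).

Put $\psi_C=F_C(K_h*F_C)/f_C^2$. By (5.8) and the bias bound in Step 2, the third term equals $-(\mathbb P_n-P)(K_b*\psi_C)(W(C))$, up to a remainder whose gradient is $O(n^{-2/3})$ in $L_2$. Consequently,
$$\|\nabla T_n^*(C_0)+(\mathbb P_n-P)\nabla\ell_n(C_0)\|_{P,2}\lesssim h^{2s}+n^{-2/3},$$
where
$$\ell_n(C)=\big\{Y\omega_C\,K_h*F_C+Y\,K_h*g_C-K_b*\psi_C\big\}(W(C)).$$
Uniformly in the observation, $\nabla\ell_n$ differs by $O(h+b)$ from the gradient of $2Yg_C(W(C))-g_C(W(C))^2$. At $C_0$ the latter equals $2\epsilon\xi$, which has mean zero. This proves (5.5). □

**Theorem 5.1** *In the model of Section 2.1, the sequence $T_n^*$ is regular, and any measurable minimizers $\widehat C_n$ over $\mathcal C$ satisfy*
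$$\sup_{P\in\mathcal P}\big(E\|\widehat C_n-C_0\|^2\big)^{1/2}\lesssim r_n.$$
*If $d<4s-2$, then for each $P\in\mathcal P$,*
$$\sqrt n\operatorname{vec}(\widehat C_n-C_0)\xrightarrow{d}N\big(0,\ (E\xi\xi^T)^{-1}E(\epsilon^2\xi\xi^T)(E\xi\xi^T)^{-1}\big).$$

*Proof.* The right side of (5.4) decreases as a power of $n$, and $k$ is arbitrary. Markov's inequality therefore gives the first regularity condition. By Lemma 5.1, $\nabla^2\Phi$ is uniformly positive definite on a ball of fixed radius around $C_0$. Together with (5.4), this gives the second.

Outside an event of probability $O(n^{-1})$, the norm $\|T_n^*-\Phi\|_{(2)}$ is below any prescribed constant. Put $v=\operatorname{vec}(\widehat C_n-C_0)$. Off that event, quadratic growth of $\Phi$ and a Taylor expansion of $T_n^*-\Phi$ give
$$0\ge T_n^*(\widehat C_n)-T_n^*(C_0)\ge c|v|^2-|\nabla T_n^*(C_0)|\,|v|.$$
Since $\mathcal C$ is bounded, (5.5) implies $E|v|^2\lesssim n^{-1}+h^{4s}\lesssim r_n^2$.

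If $d<4s-2$, the right side of (5.5) is $o(n^{-1/2})$. With probability tending to one, $\widehat C_n$ is interior. Expanding its first-order condition gives
$$\sqrt n\,v=(E\xi\xi^T)^{-1}\sqrt n\,\mathbb P_n\epsilon\xi+o_P(1),$$
and the central limit theorem applies. □

Theorems 4.2 and 5.1 show that $r_n$ is the exact optimal order among regular pairwise criteria. By (4.8), $T_n^*$ resolves a constant multiple of $r_n$ for large $n$, so Theorem 4.1(1) is sharp as well.

The limiting covariance involves the centered covariate $Z-E(Z|W_0)$, as in Ichimura (1993). In general it differs from the known-link covariance reported by Razawy (2022).

## 5.4 An Estimator Outside the Class

**Proposition 5.1** *In the model of Section 2.1, for every $d$, there are estimators $\widetilde C_n$ with*
$$\sup_{P\in\mathcal P}E\|\widetilde C_n-C_0\|^2\lesssim n^{-1}.$$

*Proof.* Let $G(x)=E(Y|X=x)$. For a test function $\phi$ on $B_6\times\mathcal Z$, put $I(\phi)=\int G\phi$.

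From half of the sample, compute a kernel estimator $\widehat f$ of $f$. Use a bounded, compactly supported kernel of order $t$ and the bandwidth $n^{-1/(4p)}$. As $t\ge2p$, its bias on the support of $\phi$ is $O(n^{-1/2})$, and $E|\widehat f-f|^4\lesssim n^{-3/2}$ there.

Let $\widehat I(\phi)$ be the average of $Y\phi(X)\Psi(\widehat f(X))$ over the other half. Here the test function $\Psi$ equals $1/x$ near $[1/M,M]$. The conditional variance of $\widehat I(\phi)$ is $O(n^{-1})$, and its conditional mean is
$$I(\phi)-\int\frac{G\phi}{f}(\widehat f-f)+O\Big(\int|\phi|(\widehat f-f)^2\Big).$$
The middle term is an average of bounded i.i.d. variables with mean $O(n^{-1/2})$. Hence $\|\widehat I(\phi)-I(\phi)\|_{P,2}\lesssim n^{-1/2}$.

Since $\nabla_zG=C_0\nabla_uG$, integration by parts gives
$$I(\nabla_z\phi)=C_0\,I(\nabla_u\phi).$$
By Arzelà–Ascoli, the possible functions $G$ have compact closure in the supremum norm. Every member of the closure is nonzero and vanishes for $|u|>3/2$. It cannot be constant along a direction in $u$, so its vectors $I(\nabla_u\phi)$ span $\mathbb R^d$.

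By compactness, we can choose finitely many $\phi_l$ such that the matrix with columns $I(\nabla_u\phi_l)$ has $d$-th singular value bounded away from zero, uniformly on $\mathcal P$. Let $\widetilde C_n$ minimize
$$\sum_l\big|\widehat I(\nabla_z\phi_l)-C\,\widehat I(\nabla_u\phi_l)\big|^2$$
over $\mathcal C$. Comparison with $C=C_0$ bounds $\|\widetilde C_n-C_0\|$ by a constant times the errors of these finitely many estimated integrals. □

# Conclusion and Discussion

In the model of Section 2.1, the minimizer of a regular pairwise criterion can have parametric worst-case risk exactly when $d\le4s-2$. For links with four derivatives, no regular residual criterion with the number of basis functions used by Razawy (2022) reaches $d=9$. A better criterion reaches $d=14$, and no regular pairwise criterion reaches $d=15$. Proposition 5.1 shows that the data still contain enough information beyond this point.

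The lower bounds are uniform over the model and are stated in mean square. They do not exclude faster convergence in probability at a fixed distribution. We have not verified regularity for the spline criteria of Razawy (2022). For unconstrained spline least squares and capped cross-validation, Theorem 4.1 applies unconditionally, whereas Theorem 4.2 requires regularity. We also do not claim that these criteria attain the bounds.

Tuning chosen from the responses, active constraints on the spline coefficients, and trimming based on the full vector $X$ generally lead outside Definition 2.1. It remains open whether criteria with unrestricted dependence on the responses obey a similar limit. The case $d<p<2d$, and the upper bound for links that do not vanish near the boundary, are also left open.
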